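# Measurements simulated by a random POVM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which measurements can be performed with a Haar-random POVM if an arbitrary quantum channel may be applied before it. We answer this when the number $k$ of outcomes is fixed and the dimension grows as $d\sim tkn$. For a $k$-outcome target chosen independently of the random POVM, the least Bures angle between the target and a simulation is asymptotically $(\Theta-\arcsin\sqrt t)_+$, where $\Theta$ is the Bures angle between the target and uniform noise. The target may act on a space of any finite dimension, however large compared with $d$. The same formula holds for Haar-random channels of fixed output dimension. As applications, we give the limiting probability range in closed form, and we locate the threshold at which one random POVM with many outcomes approximately simulates an independent one.

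## 1. Introduction

Heinosaari, Jivulescu and Nechita [HJN] studied the *Haar-random POVM* of parameters $(d,k;n)$. Its effects are $M_i=V^*(|i\rangle\langle i|\otimes I_n)V$, where $V:\mathbb C^d\to\mathbb C^k\otimes\mathbb C^n$ is a Haar isometry. Among other things, they found the limit of its probability range, the set of outcome distributions obtained by varying the input state.

The user of such an apparatus can do more than prepare states. She can take an unknown quantum system, encode it into $\mathbb C^d$, and then measure. This is *pre-processing* in the sense of Buscemi, D'Ariano, Keyl, Perinotti and Werner [BDKPW], and it suggests the following question.

*Which measurements can a random POVM simulate, and how close can it get to the others?*

**Definition 1.1.** Let $M$ and $N$ be $k$-outcome POVMs on $\mathbb C^d$ and $\mathcal H$. The *simulation error* is
$$\operatorname{Err}_M(N):=\min_\Gamma\ \Theta\big(N,(\Gamma^*(M_i))_i\big),$$
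where $\Gamma:\mathcal L(\mathcal H)\to\mathcal M_d$ runs over quantum channels, and $\Theta$ is the worst-case Bures angle recalled in Section 2.

Fix $k$ and let $d\sim tkn\to\infty$, with $t\in(0,1)$. We prove that, for a target $N$ chosen independently of $M$,
$$\operatorname{Err}_M(N)=\big(\Theta(N)-\arcsin\sqrt t\,\big)_++o(1),\qquad \cos\Theta(N)=\min_\rho\frac1{\sqrt k}\sum_{i=1}^k\|N_i^{1/2}\rho\|_1 .\tag{1}$$
Here $\rho$ runs over density matrices. The error term tends to zero in probability, uniformly over targets of all finite dimensions.

The upper bound in (1) holds for all targets simultaneously (Theorem 4.1). The lower bound holds for each target with probability exponentially close to one (Theorem 5.1). In general it cannot hold simultaneously, since $M$ simulates itself (Remark 6.4). Both theorems are also proved for Haar-random channels with output dimension $k$.

Recent work on random POVMs has concentrated on incompatibility [BLN]. The results closest to ours concern matrix ranges, because the pre-processings of $M$ on $\mathbb C^m$ form the $m$-th level of the matrix range of $(M_1,\dots,M_k)$. The case $m=1$ is treated in [HJN], building on [BCN, CFN], where the limit is described implicitly through a free compression norm. Gerhold and Shalit [GS] showed that strong convergence implies convergence of each fixed level. They described the limits for Wigner and Haar unitary tuples using Lehner's formulas [Leh].

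Strong convergence with growing coefficient dimension [BC, MdlS, CGVvH] gives access to larger targets. It is known for the classical ensembles of size $d$ up to dimension $e^{o(d)}$, and it fails at dimension $e^{O(d^2)}$ [Pis, CGVvH]. It therefore cannot yield (1) in all dimensions. We use a property of the simulation problem that the operator norm ignores: an encoding cannot change the state of a reference system. Once that state is prescribed, the free bound holds in every coefficient dimension (Proposition 5.3).

The proof of this last fact is an operator-valued barrier argument. The barrier method is due to Batson, Spielman and Srivastava [BSS], and was applied to random updates by Srivastava and Vershynin [SV]. The variational form of our potential follows Allen-Zhu, Liao and Orecchia [ALO]. For the opposite direction, it is known that exactness makes lower bounds on norms insensitive to the coefficient dimension [MdlS, CGVvH]. Our encoding is an explicit instance of this principle. It combines a Fock space dilation in the style of Popescu [Pop] with the averaging over levels familiar from the Alon–Boppana bound [Nil].

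Section 2 introduces the Bures angle and a normal form for dilations, and Section 3 lists the standard tools we use. The upper and lower bounds are proved in Sections 4 and 5. Section 6 contains the applications.

All Hilbert spaces are finite dimensional. We write $\mathcal M_m$ for the $m\times m$ complex matrices, $\operatorname{Tr}$ for the trace, $\operatorname{tr}$ for the normalized trace, and $x_+=\max(x,0)$.

## 2. Pre-processing and the distance to noise

### 2.1. POVMs and channels

Fix $k\ge2$. Let $\mathcal A$ be either the diagonal subalgebra of $\mathcal M_k$ or all of $\mathcal M_k$, and put $q=\dim\mathcal A\in\{k,k^2\}$. A *device* on $\mathcal H$ is a quantum channel $\Lambda:\mathcal L(\mathcal H)\to\mathcal M_k$ with range in $\mathcal A$. In the diagonal case devices are POVMs, through $\Lambda(\rho)=\sum_i\operatorname{Tr}(\rho N_i)|i\rangle\langle i|$. The *trivial device* is $\Lambda_0(\rho)=\operatorname{Tr}(\rho)I/k$.

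The *Haar-random device* $\Psi$ on $\mathbb C^d$ is defined by
$$\Psi^*(x)=V^*(x\otimes I_n)V,\qquad x\in\mathcal A.$$
It is the Haar-random POVM in the first case and the Haar-random channel in the second. We write $\Lambda\prec\Psi$ if $\Lambda=\Psi\circ\Gamma$ for some channel $\Gamma$. Throughout, $k$ and $t\in(0,1)$ are fixed, $d=d_n$, and
$$n\to\infty,\qquad D:=kn,\qquad d/D\to t,\qquad\theta_t:=\arcsin\sqrt t .$$

### 2.2. The Bures angle

For states $\alpha,\beta$ put $\operatorname{fid}(\alpha,\beta)=\|\alpha^{1/2}\beta^{1/2}\|_1$. For two devices on $\mathcal H$, define $\Theta(\Lambda,\Lambda')\in[0,\pi/2]$ by
$$\cos\Theta(\Lambda,\Lambda')=\min_\xi\ \operatorname{fid}\big((\Lambda\otimes\mathrm{id})(\xi),(\Lambda'\otimes\mathrm{id})(\xi)\big),$$
where $\xi$ runs over pure states on $\mathcal H\otimes\mathbb C^m$, with $m=\dim\mathcal H$. This is a metric, and $\|\Lambda-\Lambda'\|_\diamond\le2\Theta(\Lambda,\Lambda')$ by the Fuchs–van de Graaf inequality. We set
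$$\Theta(\Lambda):=\Theta(\Lambda,\Lambda_0),\qquad \operatorname{Err}_\Psi(\Lambda):=\min_\Gamma\Theta(\Lambda,\Psi\circ\Gamma).$$

For a POVM $N$, let $\xi$ be the canonical purification of $\rho$. Up to transposition, the outputs of $N$ and $\Lambda_0$ have blocks $\rho^{1/2}N_i\rho^{1/2}$ and $\rho/k$. This gives the formula for $\cos\Theta(N)$ in (1).

Since $\operatorname{fid}$ is monotone in each argument, every device $\Lambda$ satisfies
$$\Theta\big((1-t)\Lambda_0+t\Lambda\big)\le\theta_t.\tag{2}$$
Thus $\cos^2\Theta(N)$ is at least the uniform noise content of $N$ considered in [HJN].

### 2.3. Dilations

A *dilation* of $\Lambda$ is an isometry $T$ from $\mathcal H$ into a representation $\pi$ of $\mathcal A$ such that $\Lambda^*(x)=T^*\pi(x)T$. Let $T,T'$ be dilations of $\Lambda,\Lambda'$. By Uhlmann's theorem, applied blockwise in the diagonal case, the fidelity of the outputs on a purification of $\rho$ is $\max_C\operatorname{Re}\operatorname{Tr}(\rho\,T'^*CT)$. Here $C$ runs over the contractions intertwining the two representations. As in [KSW], the minimax theorem then gives
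$$\cos\Theta(\Lambda,\Lambda')=\max_C\ \lambda_{\min}\big(\operatorname{Re}(T'^*CT)\big).\tag{3}$$
In particular, two dilations in the same representation satisfy
$$\cos\Theta(\Lambda,\Lambda')\ge\lambda_{\min}\big(\operatorname{Re}(T'^*T)\big)=1-\tfrac12\|T-T'\|^2.\tag{4}$$

Let $L^2(\mathcal A)$ be $\mathcal A$ with the inner product $\operatorname{tr}(x^*y)$, on which $\mathcal A$ acts by left multiplication. Choose an orthonormal basis of unitaries $u_0=I,u_1,\dots,u_{q-1}$, namely the powers of the clock matrix or the Weyl operators. Every representation embeds in a multiple of $L^2(\mathcal A)$. Hence every device has a dilation
$$T=\sum_au_a\otimes T_a:\mathcal H\to L^2(\mathcal A)\otimes\mathcal K,\qquad\sum_aT_a^*T_a=I.$$

**Lemma 2.1.** *Every device satisfies $\Theta(\Lambda)\le\arccos q^{-1/2}$. If $\theta>0$ and $\Theta(\Lambda)\le\theta\le\arccos q^{-1/2}$, then $\Lambda$ has a dilation of the form*
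$$T(\theta)=\Big(\cos\theta\;u_0\otimes I_{\mathcal K}+\sin\theta\sum_{a\ge1}u_a\otimes S_a\Big)\iota,\tag{5}$$
*where $\iota:\mathcal H\to\mathcal K$ is an isometry, $S_a\in\mathcal L(\mathcal K)$, and $\sum_{a\ge1}S_a^*S_a=I$.*

*Proof.* Write $G(T)=T_0^*T_0$. Let $r_a$ be right multiplication by $u_a^*$, a unitary on $L^2(\mathcal A)$ commuting with the action of $\mathcal A$. The $u_0$-component of $(r_a\otimes I)T$ is $T_a$. For $0\le Z\le I$ on $\mathcal K$, the operator
$$T^Z=(I\otimes Z^{1/2})T\ \oplus\ \bigoplus_{a=0}^{q-1}q^{-1/2}\big(r_a\otimes(I-Z)^{1/2}\big)T$$
is therefore another dilation of $\Lambda$, with
$$G(T^Z)=\frac Iq+\Big(1-\frac1q\Big)T_0^*ZT_0-\frac1q\sum_{a\ge1}T_a^*ZT_a.\tag{6}$$
For $Z=0$ this equals $I/q$. The $u_0$-part of that dilation, multiplied by $\sqrt q$, is a dilation of $\Lambda_0$. So (4) proves the first claim.

Put $\gamma=\cos\theta$, and apply (3) with the dilation $T'=u_0\otimes I_{\mathcal H}$ of $\Lambda_0$. We obtain $C$ with $\operatorname{Re}(T'^*CT)\ge\gamma I$, and hence $\|T'^*CTx\|\ge\gamma\|x\|$ for all $x$. Replacing $T$ by $CT\oplus(I-C^*C)^{1/2}T$, we may assume that $G:=G(T)\ge\gamma^2I$.

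For $0\le X\le G$ let $Z(X)=T_0G^{-1}XG^{-1}T_0^*$. Then $0\le Z(X)\le I$ and $T_0^*Z(X)T_0=X$. Consider the affine map
$$X\longmapsto\Big(1-\frac1q\Big)^{-1}\Big[\Big(\gamma^2-\frac1q\Big)I+\frac1q\sum_{a\ge1}T_a^*Z(X)T_a\Big].$$
Its values are positive semidefinite because $\gamma^2\ge1/q$. They are at most $(1-1/q)^{-1}(\gamma^2I-G/q)\le G$. So the map has a fixed point $X$ in $[0,G]$, and (6) gives $G(T^{Z(X)})=\gamma^2I$.

This dilation has the form $\cos\theta\,u_0\otimes\iota+\sin\theta\,T^\perp$, where $\iota$ is an isometry into a new space $\mathcal K$ and $T^\perp$ is an isometry into $u_0^\perp\otimes\mathcal K$. Extend $T^\perp\iota^*$ from $\iota\mathcal H$ to an isometry $\mathcal K\to u_0^\perp\otimes\mathcal K$. Its components are the $S_a$. ∎

## 3. Interlude: matrix inequalities and random matrices

### 3.1. Matrix inequalities

We use the following facts from [Bha, Wat]. The function $x^s$ is operator monotone for $0\le s\le1$. For $A,B\ge0$ and conjugate exponents $p,p'$, Young's inequality gives $\operatorname{Tr}AB\le\operatorname{Tr}A^p/p+\operatorname{Tr}B^{p'}/p'$. Alberti's theorem states that
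$$\operatorname{fid}(\alpha,\beta)^2=\inf_{Y>0}\operatorname{Tr}(\alpha Y)\operatorname{Tr}(\beta Y^{-1}).\tag{7}$$
If $\alpha,\beta\in\mathcal A\otimes\mathcal M_m$, one may take $Y$ in this algebra, because a pinching $\mathcal P$ satisfies $\mathcal P(Y)^{-1}\le\mathcal P(Y^{-1})$. Finally, averaging over the Weyl operators of a space $E$ shows that
$$X\le(\dim E)\;I\otimes\operatorname{Tr}_EX\qquad\text{for all }X\ge0\text{ on }E\otimes\mathbb C^m.\tag{8}$$

### 3.2. Random isometries and freeness

The projection $P=VV^*$ is asymptotically free from $\mathcal A\otimes I_n$. That is, normalized traces of fixed words converge in probability to their values in the free product [MS]. In a free product, distinct alternating words in centered orthonormal elements are orthonormal.

There is a universal $c_0>0$ with the following property [Mec, Theorem 5.17]. If $g$ is an $\ell$-Lipschitz function of $V$ for the Hilbert–Schmidt norm and $D\ge3$, then
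$$\mathbb P(g\le\mathbb Eg-x)\le\exp(-c_0Dx^2/\ell^2),\qquad x>0.\tag{9}$$

Two further facts are needed only in Section 6. First, the asymptotic freeness above, and that of independent Wishart matrices, also hold in operator norm [CM]. Second, free centered self-adjoint elements $a_i$ satisfy Voiculescu's inequality $\|\sum a_i\|\le\max\|a_i\|+2(\sum\|a_i\|_2^2)^{1/2}$ [Voi].

## 4. Simulation by random devices

**Theorem 4.1.** *Let $\varepsilon\in(0,1)$. In the regime of Section 2.1, with probability tending to one, the following statements hold simultaneously for all devices $\Lambda$ on all finite-dimensional spaces.*

*(a) $\operatorname{Err}_\Psi(\Lambda)\le(\Theta(\Lambda)-\theta_t)_++\varepsilon$.*

*(b) If $\Theta(\Lambda)\le\theta_t$, then $(1-\varepsilon)\Lambda+\varepsilon\Lambda_0\prec\Psi$.*

### 4.1. The encoding

*Proof of (a).* We may assume that $t\le1-1/q$. Otherwise, restrict $\Psi$ to a fixed subspace of dimension $\lfloor(1-1/q)D\rfloor$, and note that $\Theta(\Lambda)\le\theta_{1-1/q}$ for all $\Lambda$ by Lemma 2.1.

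It is enough to simulate, within angle $\varepsilon$, every device with a dilation $T(\theta_t)$ of the form (5). If $\Theta(\Lambda)\le\theta_t$, then $\Lambda$ is such a device. If $\theta=\Theta(\Lambda)>\theta_t$, take its dilation $T(\theta)$ and keep the same $\iota$ and $S_a$. Since $T(\theta_t)^*T(\theta)=\cos(\theta-\theta_t)I$, the device dilated by $T(\theta_t)$ is within angle $\theta-\theta_t$ of $\Lambda$, by (4).

*Step 1: a truncated Fock space inside $\mathbb C^D$.* Fix an integer $L\ge1$ and $\eta\in(0,1)$. Put
$$U_a=u_a\otimes I_n,\qquad Q=\frac{P-tI}{\sqrt{t(1-t)}}.$$
Given a unit vector $\zeta\in\mathbb C^D$, define vectors indexed by words $\nu$ in the letters $1,\dots,q-1$ by
$$x_\emptyset=Q\zeta,\qquad x_{a\nu}=QU_ax_\nu.$$
Let $\mathcal F$ have orthonormal basis $(e_\nu)_{|\nu|\le L}$, and define
$$J:L^2(\mathcal A)\otimes\mathcal F\to\mathbb C^D,\qquad J(y\otimes e_\nu)=(y\otimes I_n)x_\nu .$$
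This map intertwines the actions of $\mathcal A$.

The entries of $J^*J$ in the basis $u_b\otimes e_\nu$ have the form $\langle\zeta,X\zeta\rangle$, for a fixed finite list of words $X$ of bounded norm. By asymptotic freeness, the numbers $\operatorname{tr}X$ converge to the entries of the identity matrix. For uniformly random $\zeta$, the quantity $\langle\zeta,X\zeta\rangle$ has mean $\operatorname{tr}X$ and variance at most $\|X\|^2/D$. So, with probability tending to one, there is a $\zeta$ for which
$$\|J^*J-I\|\le\eta.\tag{10}$$
This event does not involve the target, and the rest of the proof is deterministic. We shall use the identity
$$J\big(\sqrt{1-t}\;u_0\otimes e_{a\nu}+\sqrt t\;u_a\otimes e_\nu\big)=t^{-1/2}PU_ax_\nu\in\operatorname{ran}V,\qquad a\ge1,\ |\nu|<L.\tag{11}$$

*Step 2: spreading the dilation over the levels.* Put $S_\emptyset=I$ and $S_{a\nu}=S_\nu S_a$. The maps
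$$B_j=\sum_{|\nu|=j}e_\nu\otimes S_\nu:\mathcal K\to\mathcal F\otimes\mathcal K,\qquad0\le j\le L,$$
are isometries with orthogonal ranges. Thus
$$B=L^{-1/2}\sum_{j=1}^LB_j\qquad\text{and}\qquad B'=L^{-1/2}\sum_{j=0}^{L-1}B_j$$
are isometries, and $\|B-B'\|=\sqrt{2/L}$. The operator $\widetilde T=(I\otimes B)T(\theta_t)$ is a dilation of the target. It lies within distance $\sqrt{2/L}$ of the isometry
$$W^\circ=\Big(\sqrt{1-t}\;u_0\otimes B+\sqrt t\sum_{a\ge1}u_a\otimes B'S_a\Big)\iota .$$
Expanding $B$ and $B'$ gives
$$W^\circ=L^{-1/2}\sum_{a\ge1}\sum_{|\nu|<L}\big(\sqrt{1-t}\;u_0\otimes e_{a\nu}+\sqrt t\;u_a\otimes e_\nu\big)\otimes S_{a\nu}\iota .$$
By (11), the range of $W=(J\otimes I)W^\circ$ is contained in $\operatorname{ran}V\otimes\mathcal K$.

*Step 3: normalization.* By (10), the isometries $J_1=J(J^*J)^{-1/2}$ and $W_1=W(W^*W)^{-1/2}$ are within $\eta$ of $J$ and $W$, respectively. The map $J_1$ is still an intertwiner, so $(J_1\otimes I)\widetilde T$ is a dilation of the target.

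The range of $W_1$ lies in $\operatorname{ran}V\otimes\mathcal K$. Therefore
$$\Gamma(\rho)=\operatorname{Tr}_{\mathcal K}\big[(V^*\otimes I)W_1\rho W_1^*(V\otimes I)\big]$$
is a channel, and $W_1$ is a dilation of $\Psi\circ\Gamma$. The two dilations are at distance at most $2\eta+\sqrt{2/L}$. By (4), the angle between the devices is at most $\varepsilon$ once $L$ is large and $\eta$ is small. ∎

**Remark 4.2.** All these encodings map into a single subspace of $\mathbb C^d$, of dimension at most $q^L$. This bound depends only on $k$ and $\varepsilon$.

### 4.2. Exact simulation of noisy targets

*Proof of (b).* Fix $\mathcal H$, and work in the real affine space spanned by the devices on $\mathcal H$, with origin $\Lambda_0$. Let $\mathcal B=\{\Lambda:\Theta(\Lambda)\le\theta_t\}$. Let $\mathcal C$ be the compact convex set of pre-processings of $\Psi$ on $\mathcal H$.

The Choi matrix of $\Lambda_0^*$ is $I/k$. For a vector $\Delta$ of our space, the Choi matrix of $\Delta^*$ has norm at most $k\|\Delta\|_\diamond$. Thus $\Lambda_0+\Delta$ is a device whenever $\|\Delta\|_\diamond\le k^{-2}$. By (2), $\mathcal B$ contains the diamond norm ball of radius $r=t/k^2$ about the origin.

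Apply (a) with $\varepsilon r/2$ in place of $\varepsilon$. Every point of $\mathcal B$ is then within diamond distance $\varepsilon r$ of $\mathcal C$, so $\mathcal B\subseteq\mathcal C+\varepsilon\mathcal B$. The support functions therefore satisfy $(1-\varepsilon)h_{\mathcal B}\le h_{\mathcal C}$, which gives $(1-\varepsilon)\mathcal B\subseteq\mathcal C$. As $r$ does not depend on $\mathcal H$, one event serves for all targets. ∎

## 5. Limits to simulation

**Theorem 5.1.** *Let $\varepsilon>0$. In the regime of Section 2.1, there are $c>0$ and $n_0$ such that, for $n\ge n_0$ and every deterministic device $\Lambda$ on any finite-dimensional space,*
$$\mathbb P\big(\operatorname{Err}_\Psi(\Lambda)<\Theta(\Lambda)-\theta_t-\varepsilon\big)\le e^{-cn}.$$
*The constants do not depend on $\Lambda$ or on its input dimension.*

By conditioning, the bound also applies to random targets independent of $\Psi$.

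### 5.1. Removing one random direction

We build the range of $V$ by removing random directions from $\mathbb C^D$, one at a time. The next lemma describes the effect of one removal on a resolvent.

**Lemma 5.2.** *Let $R>0$ act on $E\otimes\mathbb C^m$, and let $v$ be a uniformly random unit vector in $E$. Let $R_v$ be the inverse of the compression of $R^{-1}$ to $v^\perp\otimes\mathbb C^m$, extended by zero. Then $0\le R_v\le R$ and*
$$\mathbb E R_v\le\big(R^{-1}+I\otimes(\operatorname{Tr}_ER)^{-1}\big)^{-1}.$$

*Proof.* Regard $v$ as an isometry $\mathbb C^m\to E\otimes\mathbb C^m$, and put $B=v^*Rv$. The Schur complement formula gives $R_v=R-RvB^{-1}v^*R\le R$.

Let $e=\dim E$ and $G=R+I\otimes\operatorname{Tr}_ER$. The second and fourth moments of $v$ give
$$\mathbb E\,vv^*=\frac Ie,\qquad\mathbb E\,vBv^*=\frac G{e(e+1)}.$$
For Hermitian $X$, expanding $|B^{-1/2}v^*-B^{1/2}v^*X|^2\ge0$ yields
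$$vB^{-1}v^*\ge vv^*X+Xvv^*-XvBv^*X.$$
With $X=eG^{-1}$ we obtain $\mathbb E\,vB^{-1}v^*\ge\big(2-\frac e{e+1}\big)G^{-1}\ge G^{-1}$. Hence $\mathbb ER_v\le R-RG^{-1}R$, which equals the stated bound. ∎

### 5.2. A dimension-free bound for random compressions

For $Y\in\mathcal M_k\otimes\mathcal M_m$, let $\widehat Y$ be the operator on $\mathbb C^D\otimes\mathbb C^m$ obtained by tensoring $Y$ with $I_n$. For a density matrix $\sigma\in\mathcal M_m$, define
$$g_{Y,\sigma}(V)=\min\Big\{\operatorname{Tr}\big[\psi\,(V\otimes I)^*\widehat Y(V\otimes I)\big]:\ \psi\ge0\text{ on }\mathbb C^d\otimes\mathbb C^m,\ \operatorname{Tr}_{\mathbb C^d}\psi=\sigma\Big\}.$$
This function depends only on the range of $V$, and it is $2\|Y\|$-Lipschitz in $V$.

**Proposition 5.3.** *Let $0<s\le1/2$, and suppose that $D^{s/3}\ge2s^{-3/2}$. For every $m$, every $Y>0$ in $\mathcal M_k\otimes\mathcal M_m$ and every density matrix $\sigma>0$,*
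$$\mathbb E\,g_{Y,\sigma}(V)\ \ge\ \frac{1-d/D-\epsilon(s)}{\operatorname{Tr}[(I/k\otimes\sigma)Y^{-1}]},\qquad\epsilon(s):=5s+(1+s)k^{2s}-1.$$

*Proof.* Matrices in $\mathcal M_m$ act on the last tensor factor, and we omit identity factors.

*Step 1: normalization.* Put
$$h=\big(\tfrac1k\operatorname{Tr}_{\mathbb C^k}Y^{-1}\big)^{-1},\qquad w=\Big(\frac{h^{1/2}\sigma h^{1/2}}{\operatorname{Tr}\sigma h}\Big)^{1/(1+s)},\qquad A=w^{-1/2}h^{-1/2}\,\widehat Y\,h^{-1/2}w^{-1/2}.$$
Then
$$\operatorname{Tr}w^{1+s}=1,\qquad\operatorname{Tr}_{\mathbb C^D}A^{-1}=Dw,\qquad A^{-1}\le k^2w,\tag{12}$$
where the last inequality is (8) for the factor $\mathbb C^k$.

For a nonzero subspace $E\subseteq\mathbb C^D$, let $A_E$ be the compression of $A$ to $E\otimes\mathbb C^m$. For $\kappa>0$, define the potential
$$\Pi_\kappa(E)=\max\Big\{\operatorname{Tr}(w^{2+s}z)-\kappa\operatorname{Tr}(A_E-z)^{-1-s}:\ z=z^*\in\mathcal M_m,\ A_E-z>0\Big\}.$$
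Admissible $z$ are bounded above, so the objective tends to $-\infty$ as $\|z\|\to\infty$. It also does so at the boundary of the domain. Hence the maximum is attained.

If $E=\operatorname{ran}V$ and $z$ is admissible, then $(V\otimes I)^*\widehat Y(V\otimes I)\ge h^{1/2}w^{1/2}zw^{1/2}h^{1/2}$. Pairing this with a state of marginal $\sigma$ gives
$$g_{Y,\sigma}(V)\ge\operatorname{Tr}(\sigma h)\,\Pi_\kappa(\operatorname{ran}V).\tag{13}$$

We claim the following. Let $\dim E\ge2$, let $E'$ be a uniformly random hyperplane of $E$, and suppose that $\kappa':=\kappa-D^{-2}\ge s/D$. Then
$$\mathbb E\,\Pi_{\kappa'}(E')\ge\Pi_\kappa(E)+\frac{2-5s}D.\tag{14}$$

*Step 2: the resolvent at a maximizer.* Let $z$ attain $\Pi_\kappa(E)$, and put $R=(A_E-z)^{-1}$. The first-order condition is
$$\kappa(1+s)\operatorname{Tr}_ER^{2+s}=w^{2+s}.\tag{15}$$
By (8), $R^{2+s}\le(D^2/s)\,w^{2+s}$. Operator monotonicity and the assumption on $D$ give
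$$R\le(D^2/s)^{1/(2+s)}\,w\le D^{1-s/3}s^{-1/2}\,w\le\frac{sD}2\,w.\tag{16}$$
This is the reason for the exponent $1+s$: the exponent $1$ would not make $R$ small compared with $Dw$.

*Step 3: moving the barrier.* Put $\Phi=\operatorname{Tr}_ER$ and
$$\delta=(1-s)\Big(\frac2Dw^{-1}-\frac1{D^2}w^{-1}\Phi w^{-1}\Big),\qquad\delta_0=\frac{2(1-s)}Dw^{-1}.$$
Completing the square shows that $\delta\le(1-s)\Phi^{-1}$. By (16), we also have $\delta\le\delta_0\le sR^{-1}$. Thus $\widetilde R=(R^{-1}-\delta)^{-1}$ is positive definite and is at most $(R^{-1}-\delta_0)^{-1}$.

For $0\le x\le s$ we have $(1-x)^{-1}\le1+x/(1-s)\le1/(1-s)$. Applying this to $R^{1/2}\delta_0R^{1/2}$ gives
$$\widetilde R\le R+\frac2DRw^{-1}R\qquad\text{and}\qquad\widetilde R\le\frac R{1-s}.\tag{17}$$
The second inequality implies $(\operatorname{Tr}_E\widetilde R)^{-1}\ge(1-s)\Phi^{-1}\ge\delta$.

The point $z+\delta$ is admissible for $E'$. Let $R'=(A_{E'}-z-\delta)^{-1}$, extended by zero. Lemma 5.2, applied to $\widetilde R$, gives
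$$R'\le\widetilde R,\qquad\mathbb ER'\le(\widetilde R^{-1}+\delta)^{-1}=R.\tag{18}$$

*Step 4: the increment.* By (18) and operator monotonicity,
$$\mathbb E\operatorname{Tr}R'^{\,1+s}\le\mathbb E\operatorname{Tr}(R'\widetilde R^s)\le\operatorname{Tr}(R\widetilde R^s).$$
If $x$ is a unit eigenvector of $R$ with eigenvalue $\lambda$, concavity of the $s$-th power gives
$$\langle x,\widetilde R^sx\rangle\le\langle x,\widetilde Rx\rangle^s\le\lambda^s+s\lambda^{s-1}\langle x,(\widetilde R-R)x\rangle.$$
Multiply by $\lambda$, sum over an eigenbasis, and use (17) and (15). This yields
$$\mathbb E\operatorname{Tr}R'^{\,1+s}\le\operatorname{Tr}R^{1+s}+\frac{2s}D\operatorname{Tr}(R^{2+s}w^{-1})\le\operatorname{Tr}R^{1+s}+\frac{2s}{\kappa D}.\tag{19}$$

Young's inequality on $E\otimes\mathbb C^m$ gives $\operatorname{Tr}(w^s\Phi)\le\operatorname{Tr}R^{1+s}+sD$. Therefore
$$\operatorname{Tr}(w^{2+s}\delta)=(1-s)\Big(\frac2D-\frac{\operatorname{Tr}(w^s\Phi)}{D^2}\Big)\ge\frac{2-3s}D-\frac{\operatorname{Tr}R^{1+s}}{D^2}.\tag{20}$$
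Evaluating the objective of $\Pi_{\kappa'}(E')$ at $z+\delta$, and inserting (19) and (20), proves (14).

*Step 5: iteration.* Start from $E_0=\mathbb C^D$ and take $D-d$ successive random hyperplanes, with $\kappa_j=s/D+(D-d-j)/D^2$. The last subspace has the law of $\operatorname{ran}V$.

By (12), $\operatorname{Tr}A^{-1-s}\le k^{2s}\operatorname{Tr}(A^{-1}w^s)=k^{2s}D$. Put $p=1-d/D$. The choice $z=0$ gives $\Pi_{\kappa_0}(E_0)\ge-k^{2s}(s+p)$. Summing (14), we obtain
$$\mathbb E\,\Pi_{s/D}(\operatorname{ran}V)\ge(2-5s)p-k^{2s}(s+p)\ge p-\epsilon(s).$$
If $p-\epsilon(s)\le0$, there is nothing to prove. Otherwise, combine this bound with (13) and the Cauchy–Schwarz inequality $\operatorname{Tr}(\sigma h)\ge1/\operatorname{Tr}(\sigma h^{-1})$. ∎

### 5.3. The sharp lower bound on the error

*Proof of Theorem 5.1.* We may assume that $\Theta(\Lambda)>\theta_t+\varepsilon$. For a pure state $\xi$ on $\mathcal H\otimes\mathbb C^m$ with marginal $\sigma$ on $\mathbb C^m$, write
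$$\alpha=(\Lambda\otimes\mathrm{id})(\xi),\qquad\omega=I/k\otimes\sigma.$$
By the definition of $\Theta(\Lambda)$, continuity and (7), we can choose $\xi$ with $\sigma>0$, and $Y>0$ in $\mathcal A\otimes\mathcal M_m$, such that after rescaling $Y$
$$\operatorname{Tr}(\alpha Y)=\operatorname{Tr}(\omega Y^{-1})=\cos\theta,\qquad\Theta(\Lambda)-\varepsilon/2\le\theta\le\Theta(\Lambda).$$
These choices do not depend on $V$. Put $\varphi=\theta-\theta_t\in[\varepsilon/2,\pi/2]$, and set
$$a=\sin\theta_t,\qquad b=\sin\varphi,\qquad X=aI+bY,\qquad Y'=(aY^{-1}+bI)^{-1}.$$
Then $X^{-1}=(I-bY')/a$ and $\|Y'\|\le1/b$. The addition formulas give
$$\operatorname{Tr}(\alpha X)=a+b\cos\theta=\sin\theta\cos\varphi,\qquad\operatorname{Tr}(\omega Y'^{-1})=a\cos\theta+b=\sin\theta\cos\theta_t.$$

Let $\eta=\sqrt t\,\sin^2(\varepsilon/2)$. Both $\|Y'\|$ and $1/\operatorname{Tr}(\omega Y'^{-1})$ are at most $1/\sin(\varepsilon/2)$. Apply Proposition 5.3 with a sufficiently small fixed $s$, and then (9). We obtain $c$ and $n_0$, independent of $\Lambda$, such that for $n\ge n_0$
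$$g_{Y',\sigma}(V)\ge\frac{1-t}{\sin\theta\cos\theta_t}-\eta=\frac{\cos\theta_t}{\sin\theta}-\eta\tag{21}$$
with probability at least $1-e^{-cn}$.

Suppose that (21) holds, and let $\Gamma$ be any encoding, possibly depending on $V$. The state $(\Gamma\otimes\mathrm{id})(\xi)$ has marginal $\sigma$. Hence $\beta=(\Psi\Gamma\otimes\mathrm{id})(\xi)$ satisfies $\operatorname{Tr}(\beta Y')\ge g_{Y',\sigma}(V)$. Since $\sin\theta-b\cos\theta_t=a\cos\varphi$, it follows that
$$\operatorname{Tr}(\beta X^{-1})\le\frac{\cos\varphi}{\sin\theta}+\frac\eta a.$$
By (7),
$$\operatorname{fid}(\alpha,\beta)^2\le\operatorname{Tr}(\alpha X)\operatorname{Tr}(\beta X^{-1})\le\cos^2\varphi+\sin^2(\varepsilon/2)\le\cos^2(\varphi-\varepsilon/2).$$
The last step uses $\cos^2(\varphi-\varepsilon/2)-\cos^2\varphi=\sin(\varepsilon/2)\sin(2\varphi-\varepsilon/2)$. Thus $\Theta(\Lambda,\Psi\Gamma)\ge\varphi-\varepsilon/2\ge\Theta(\Lambda)-\theta_t-\varepsilon$ for every $\Gamma$. ∎

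Theorems 4.1 and 5.1 together prove (1) and its analogue for channels.

## 6. Applications

### 6.1. The probability range and noiseless targets

The probability range of a Haar-random POVM converges to a convex set $K_{k,t}$, defined by duality with the free compression norm $\|\cdot\|_{(t)}$ [HJN, Theorem 6.9]. This set is a ball for the Bures angle.

**Corollary 6.1.** *For $k\ge2$ and $t\in(0,1)$,*
$$K_{k,t}=\Big\{p\in[0,1]^k:\ \sum_ip_i=1,\ \Big(\sum_i\sqrt{p_i}\Big)^2\ge k(1-t)\Big\}.$$

*Proof.* POVMs on $\mathcal H=\mathbb C$ are probability vectors, and the pre-processings of $M$ among them form its probability range. By (1), the distance from $p$ to this range converges in probability to $(\Theta(p)-\theta_t)_+$. These functions are $1$-Lipschitz on a compact space, so the convergence is uniform. The range therefore converges in Hausdorff distance to $\{\Theta\le\theta_t\}$, which is the displayed set.

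At a probability vector $a$, the support function of the range is $\|\sum_ia_iM_i\|$, and this converges to $\|a\|_{(t)}$. The limit set is thus $K_{k,t}$. ∎

**Example 6.2.** A basis measurement on $\mathbb C^k$ has $\cos\Theta=k^{-1/2}$. For $t\le1-1/k$, the best squared fidelity of a simulation therefore tends to
$$\big(\sqrt{(1-t)/k}+\sqrt{t(1-1/k)}\big)^2.$$
This is the upper spectral edge $\varphi_+$ of a random effect, found in [HJN]. The identity channel on $\mathcal M_k$ has $\cos\Theta=1/k$. For $t\le1-1/k^2$, the best squared fidelity with which a Haar-random channel simulates it by encoding alone tends to the same expression, with $k^2$ in place of $k$.

### 6.2. Comparing two random POVMs

Let $\mu_r$ be the Marchenko–Pastur law of mean $1$ and variance $r$, and put $f(r)=\int\sqrt x\,d\mu_r(x)$.

**Corollary 6.3.** *Let $r>0$ and $t\in(0,1)$, with $t\ne1-f(r)^2$. The following holds for every sufficiently large fixed $k$. Let $M$ and $N$ be independent Haar-random POVMs of parameters $(d,k;n)$ and $(m,k;n')$, where $d/(kn)\to t$, $m/n'\to r$, and $d,m\to\infty$ at arbitrary relative speeds.*

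*(a) If $t>1-f(r)^2$, then $\operatorname{Err}_M(N)\to0$ in probability.*

*(b) If $t<1-f(r)^2$, then $\operatorname{Err}_M(N)$ exceeds a positive constant with probability tending to one.*

*Proof.* By [HJN, Theorem 5.9], we may write $N_i=k^{-1}S^{-1/2}W_iS^{-1/2}$. Here the $W_i$ are independent Wishart matrices normalized to have mean $I$, and $S=k^{-1}\sum_iW_i$. Put $H=k^{-1}\sum_iW_i^{1/2}$. Strong asymptotic freeness and Voiculescu's inequality show that, with probability tending to one,
$$\|S-I\|+\|H-f(r)I\|\le C_r\,k^{-1/2}.$$

We have $k^{-1/2}\|N_i^{1/2}\rho\|_1=k^{-1}\|W_i^{1/2}S^{-1/2}\rho\|_1$. For a lower bound on $\cos\Theta(N)$, bound each trace norm below by the real part of the trace. For an upper bound, take $\rho=I/m$. This gives
$$\lambda_{\min}\big(\operatorname{Re}(HS^{-1/2})\big)\le\cos\Theta(N)\le\|S^{-1/2}\|\operatorname{tr}H.$$
Hence $\cos\Theta(N)=f(r)+O_r(k^{-1/2})$, and both statements follow from (1). ∎

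The case $m=n'$ is the Lebesgue measure on POVMs [HJN, Corollary 5.14], and $f(1)=8/(3\pi)$. As $k$ grows, the threshold for approximately simulating a Lebesgue-random POVM thus tends to
$$t_*=1-\frac{64}{9\pi^2}\approx0.2795.$$
By Corollary 6.1, its probability range is asymptotically contained in that of $M$ as soon as $t>1/k$.

**Remark 6.4.** The effects of $M$ have rank at most $n$. Taking $\rho=I/d$ in (1) and using the Cauchy–Schwarz inequality gives $\cos^2\Theta(M)\le n/d\to1/(kt)$. Suppose that $kt(1-t)>1$. Then, with high probability, $M$ cannot approximately simulate an independent copy of itself, although the two have the same limiting probability range. On the other hand, $\operatorname{Err}_M(M)=0$. So the independence of the target cannot be dropped from Theorem 5.1.

Two questions remain open. We do not know whether the added noise in Theorem 4.1(b) can be removed for all targets whose angle is a fixed amount below $\theta_t$. We have also not determined the limit of $\Theta(N)$ for a Haar-random $N$ at a general fixed $k$.
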